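# A sharp limit to the adaptivity of the normal-hypergeometric-inverted-beta priors for weak signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the posterior mean of a $p$-dimensional normal mean with unknown variance under the adaptive normal-hypergeometric-inverted-beta (ANHIB) priors of Yu, Xu and Cao. Consider mean vectors with at most $qp$ non-zero entries and squared norm at most $\mathcal E_p=o(p)$, in units of the noise variance, and let $q_*=(15-\sqrt{105})/60\approx0.079$. If $q>q_*$ and $\mathcal E_p\gg p^{8/9}$, we construct such vectors at which the posterior of the variance collapses to zero. The estimator then becomes the maximum likelihood estimator to first order, with risk $(1+o(1))p$. Both thresholds are sharp: the maximal risk is $o(p)$ if $q<q_*$ or $\mathcal E_p\ll p^{8/9}$. The horseshoe estimator has risk $o(p)$ in all these cases. We also find the exact limiting risk of our examples at the critical norm, and show that every fixed shape hyper-prior with full support fails in the same way for suitable weak signals.

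**KEYWORDS** Sparsity; global-local shrinkage; unknown variance; posterior inconsistency; phase transition; cumulants

**MATHEMATICS SUBJECT CLASSIFICATION** 62F15, 62C10

## 1. Introduction

A shrinkage estimator is expected to remove most of the noise when the data contain little else. Suppose that we observe

$$\mathbf X\sim N(\boldsymbol\theta,\sigma_0^2\mathbf I_p),\tag{1}$$

with both $\boldsymbol\theta$ and $\sigma_0$ unknown, and judge an estimator by the risk $R(\boldsymbol\theta)=E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2/\sigma_0^2$. The maximum likelihood estimator (MLE) $\mathbf X$ has risk $p$. We call the signal *weak* if $\|\boldsymbol\theta\|^2=o(p\sigma_0^2)$. For weak signals even the zero estimator has risk $o(p)$.

Global-local priors such as the horseshoe [1] are well understood when the variance is known and the shape of the prior is fixed. The posterior can adapt to sparsity through the global scale [2], and the tail exponent affects the constant in the contraction rate [3]. Some light-tailed priors are suboptimal [4]. Because the shape matters, several authors let the data choose it [5,6].

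Yu, Xu and Cao [7] do so with the adaptive normal-hypergeometric-inverted-beta (ANHIB) priors. These have hyper-priors on two shape parameters and a global scale, and the Jeffreys prior on the variance. For a single coordinate with known variance, they prove super-efficiency at zero and robustness to large observations. They recommend the prior as a default when neither the sparsity nor the signal size is known.

Less is known when the variance is estimated. Moran, Ročková and George [8] showed that conjugate priors can underestimate it in high-dimensional regression. Finocchio and Schmidt-Hieber [9] proved inconsistency of its posterior under fixed product priors on the means, in a sequence model where some means are known. Bandyopadhyay and Ghosh [10] obtained risk bounds with coordinate-specific variances and a tuned global scale. Closest to our setting, Wakayama [11] treats a learned global parameter and an unknown common variance when the fraction of signals is polynomially small. There the posterior mean is sharply minimax, although inference on the variance can be inefficient. These results do not cover a learned shape with a positive fraction of signals.

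In this paper we determine how far the noise suppression of the ANHIB prior extends to weak signals in model (1). It can fail completely, and two sharp thresholds describe when. The fraction of signals must exceed

$$q_*=\frac{15-\sqrt{105}}{60}=0.0792\ldots,$$

and their squared norm must exceed the order $p^{8/9}\sigma_0^2$. The failure is caused by learning the shape. With the same priors on the variance and the global scale, the horseshoe has risk $o(p)$ at every weak signal.

Section 2 describes the prior and its shrinkage profile. Section 3 states the main results, and Section 4 applies them to signals of equal size. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. The ANHIB priors with unknown variance

### 2.1. Construction of the priors

Let $\xi=(a,b,\tau,\sigma)$ and $M=a+b$. Given $\xi$, the pairs $(\theta_i,\lambda_i)$ are independent, with

$$X_i\mid\theta_i\sim N(\theta_i,\sigma^2),\qquad \theta_i\mid\lambda_i\sim N(0,\sigma^2\lambda_i^2),$$

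and $y=\lambda_i^2$ has density proportional to

$$\frac{y^{b-1}(1+y)^{1-M}}{y+\tau^2},\qquad y>0.\tag{2}$$

This is the HIB$(a,b,\tau,0)$ law of [7]. The prior $\Pi$ of $\xi$ is the product of a probability law $\pi$ for $(a,b)$, the standard half-Cauchy law for $\tau$, and the measure $d\sigma^2/\sigma^2$. We call $\pi$ the *shape hyper-prior*.

The horseshoe corresponds to $a=b=1/2$. The ANHIB$(a_0,b_0,\alpha_0,\beta_0)$ prior takes, independently,

$$M\sim Gamma(a_0,b_0),\qquad a/M\sim Beta(\alpha_0,\beta_0),\tag{3}$$

where $b_0$ is the rate. The default in [7] is $(20,20,1,1)$. We allow any fixed positive values.

The posterior mean is $\hat\theta_i=\{1-E(\kappa_i\mid\mathbf X)\}X_i$, where $\kappa_i=1/(1+\lambda_i^2)$. It is scale equivariant, so from now on the true value is $\sigma_0=1$. The posterior does not use this information.

### 2.2. Marginal density and shrinkage profile

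Write $\phi_v$ for the $N(0,v)$ density and $\phi=\phi_1$. Put

$$V=\sigma^2(1+\lambda^2),\qquad W=V-1,\qquad m_\xi(x)=E_\xi\,\phi_V(x).$$

Given $\xi$, the model treats the $X_i$ as a sample from $m_\xi$. We have

$$m_\xi(x)\le\frac1{|x|},\qquad\int m_\xi(x)\frac{d\sigma^2}{\sigma^2}=\frac1{|x|},\tag{4}$$

so the posterior is almost surely proper. When $\tau=1$ and $a>2$,

$$E_\xi V=\sigma^2\frac{M-1}{a-1},\qquad\frac{\operatorname{Var}_\xi V}{(E_\xi V)^2}=\frac b{(a-2)(M-1)}.\tag{5}$$

For large shape parameters, $\tau$ has no first-order effect.

**Lemma 2.1:** *Let $a,b\to\infty$, with $\tau$ and $\sigma$ varying arbitrarily, and put $\mu_k=E_\xi(V/E_\xi V-1)^k$. Then*

$$E_\xi V\sim\frac{\sigma^2M}a,\qquad\mu_2\sim\frac b{aM},\qquad\mu_3\sim\Big(4+\frac{2a}b\Big)\mu_2^2.$$

*Moreover, $\mu_{2k}=O(\mu_2^k)$ for each $k$, and $E_\xi V\cdot E_\xi V^{-1}=O(1)$.*

The next lemma describes how $m_\xi$ can resemble pure noise while $\sigma^2$ is too small.

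**Lemma 2.2:** *Suppose that $V\to1$ in probability along a sequence of parameters with $\limsup\sigma^2<1$. Then $a,b\to\infty$, $E_\xi V\to1$ and $\sigma^2\sim a/M$.*

We also need a bound on the skewness of $V$ that holds for all parameter values.

**Lemma 2.3:** *For any $\xi$, tilt the law of $V$ by the factor $e^{-V}$. Under the tilted law, the first three cumulants of $V-\sigma^2$ satisfy $k_1k_3\ge k_2^2$.*

We say that the posterior of $\sigma^2$ *concentrates at* $c$ if $\Pi(|\sigma^2-c|>\epsilon\mid\mathbf X)\to0$ in probability for every $\epsilon>0$. For weak signals this limit determines the shrinkage.

**Proposition 2.4:** *Suppose that $\pi(b\le1)>0$ and $\|\boldsymbol\theta\|^2=o(p)$. Then $\limsup R(\boldsymbol\theta)/p\le1$, and the following hold.*

(1) *For some $\epsilon_p\to0$, the set $\mathcal N_p=\{\xi:E_\xi(1-e^{-W})^2\le\epsilon_p\}$ has posterior mass tending to one in probability.*

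(2) *If the posterior of $\sigma^2$ concentrates at $c\in[0,1]$, then $E\|\hat{\boldsymbol\theta}-(1-c)\mathbf X\|^2=o(p)$ and $R(\boldsymbol\theta)/p\to(1-c)^2$.*

**Proof:** See Section A.1 for the three lemmas and Section A.3 for the proposition. ■

## 3. Theoretical properties of the Bayes estimator for weak signals

### 3.1. A phase transition in the maximal risk

Let $\Theta(q,\mathcal E)$ be the set of vectors with at most $qp$ non-zero entries and $\|\boldsymbol\theta\|^2\le\mathcal E$.

**Theorem 3.1:** *Consider any ANHIB prior. Fix $q\in(0,1]$ and let $\mathcal E_p=o(p)$.*

(1) *If $q>q_*$ and $\mathcal E_p/p^{8/9}\to\infty$, then*
$$\frac1p\sup_{\boldsymbol\theta\in\Theta(q,\mathcal E_p)}R(\boldsymbol\theta)\to1.$$
*Along a sequence of vectors in these sets, the posterior of $\sigma^2$ concentrates at $0$ and $E\|\hat{\boldsymbol\theta}-\mathbf X\|^2=o(p)$.*

(2) *If $q<q_*$ or $\mathcal E_p/p^{8/9}\to0$, then*
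$$\frac1p\sup_{\boldsymbol\theta\in\Theta(q,\mathcal E_p)}R(\boldsymbol\theta)\to0.$$
*Along every sequence of vectors in these sets, the posterior of $\sigma^2$ concentrates at $1$.*

**Proof:** See Sections A.4 and A.5 in the Appendix. ■

**Remark:** Part (2) puts no separate bound on individual signals. To see where the thresholds come from, let $s_k=p^{-1}\sum_i\theta_i^k$ and

$$K_4=s_4-3s_2^2,\qquad K_6=s_6-15s_4s_2+30s_2^3.$$

These are the fourth and sixth cumulants of a randomly chosen observation with a random sign. The corresponding cumulants of $m_\xi$ are about $3\mu_2$ and $15\mu_3$.

When $K_4>0$, the model can match the variance and the fourth cumulant. If $K_6<0$, it cannot match the sixth. By Lemma 2.1 it comes closest as $b/a\to\infty$, which sends $\sigma^2\sim a/M$ to zero. For a fraction $q$ of signals of size $A$,

$$K_4=q(1-3q)A^4,\qquad K_6=q(1-15q+30q^2)A^6,\tag{6}$$

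and $q_*$ is the smaller root of the quadratic in $K_6$. Doubling $b/a$ from one gains log likelihood of order $pA^{14}$ and loses log prior density of order $A^{-4}$. The two balance when $\|\boldsymbol\theta\|^2\asymp pA^2\asymp p^{8/9}$.

### 3.2. Exact risk at the critical norm

**Theorem 3.2:** *Consider any ANHIB prior. Suppose that $0<A=\max_i|\theta_i|\to0$, and that $K_4\ge cA^4$ and $K_6\le-cA^6$ for a constant $c>0$. If*

$$r_p=\left(\frac{pK_4^3|K_6|}{648\,b_0}\right)^{1/2}\to r\in[0,\infty],\tag{7}$$

*then the posterior of $\sigma^2$ concentrates at $1/(1+r)$, and*

$$\frac{R(\boldsymbol\theta)}p\to\Big(1-\frac1{1+r}\Big)^2.$$

**Proof:** See Section A.5 in the Appendix. ■

Every limiting risk between $0$ and $p$ therefore occurs. Of the four constants in (3), only $b_0$ enters the limit.

### 3.3. Other shape hyper-priors

One might hope to remove the failure by giving $M$ a lighter tail. The next theorem shows that no tail is light enough. Let $\boldsymbol\theta^{q,A}$ have $\lfloor qp\rfloor$ entries equal to $A$ and all others equal to zero.

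**Theorem 3.3:** *Let the shape hyper-prior $\pi$ be independent of $p$.*

(1) *If $\pi$ gives positive mass to every non-empty open subset of $(0,\infty)^2$, then for every $q\in(q_*,1/3)$,*
$$\lim_{A\downarrow0}\ \limsup_{p\to\infty}\left|\frac{R(\boldsymbol\theta^{q,A})}p-1\right|=0.$$

(2) *If $\pi(b\le1)>0$ and $\min(a,b)$ is bounded on the support of $\pi$, then $R(\boldsymbol\theta)=o(p)$ whenever $\|\boldsymbol\theta\|^2=o(p)$.*

**Proof:** See Section A.6 in the Appendix. ■

Part (2) covers the horseshoe, and the ANHIB prior with $M$ truncated at any fixed level.

## 4. An example

The first simulation in [7] uses the vectors $\boldsymbol\theta^{q,A}$ with $q=5\%$, $10\%$ and $20\%$. The threshold $q_*$ lies between the first two levels. At $q=5\%$, the ANHIB risk is $o(p)$ whenever $A\to0$. At the other two levels it is $(1+o(1))p$ whenever $p^{-1/18}\ll A\ll1$.

For $q_*<q<1/3$, formulas (6) and (7) give

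$$r_p^2\sim\frac{q^4(1-3q)^3(15q-1-30q^2)}{648\,b_0}\,pA^{18}.$$

With $q=20\%$ and $b_0=20$, the coefficient is about $6.3\times10^{-9}$. The regime of our theorems is thus one of very high dimension. They do not conflict with the tables in [7], where this design has $p=100$ and $A\ge2$.

## 5. Discussion

The ANHIB family contains the horseshoe, yet learning within it can raise the risk from $o(p)$ to that of the MLE. The family contains two nearly indistinguishable descriptions of almost Gaussian data. In one the variation is noise, and in the other it is signal. A small sixth cumulant can decide between them.

The one-coordinate guarantees of [7] therefore cannot be extended to noise suppression at all sparsity levels and signal sizes when the variance is unknown. For weak signals, Theorem 3.1 gives the range in which the risk is $o(p)$, and truncating $M$ extends that range to all weak signals.

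We have not treated $q=q_*$ above the critical norm, or the maximal risk when $\mathcal E_p\asymp p^{8/9}$ and $q\ge q_*$. The rate in Theorem 3.1(2) and the behaviour at moderate signal sizes also remain open.

## References

[1] Carvalho CM, Polson NG, Scott JG. The horseshoe estimator for sparse signals. Biometrika. 2010;97(2):465–480.

[2] van der Pas S, Szabó B, van der Vaart A. Adaptive posterior contraction rates for the horseshoe. Electron J Stat. 2017;11(2):3196–3225.

[3] Song Q. Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307; 2020.

[4] Bhattacharya A, Dunson DB, Pati D, Pillai NS. Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671; 2016.

[5] Griffin JE, Brown PJ. Inference with normal-gamma prior distributions in regression problems. Bayesian Anal. 2010;5(1):171–188.

[6] Bai R, Ghosh M. On the beta prime prior for scale parameters in high-dimensional Bayesian regression models. arXiv:1807.06539; 2018.

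[7] Yu H, Xu X, Cao D. The adaptive normal-hypergeometric-inverted-beta priors for sparse signals. J Stat Comput Simul. 2021;91(2):396–419.

[8] Moran GE, Ročková V, George EI. Variance prior forms for high-dimensional Bayesian variable selection. Bayesian Anal. 2019;14(4):1091–1119.

[9] Finocchio G, Schmidt-Hieber J. Bayesian variance estimation in the Gaussian sequence model with partial information on the means. arXiv:1904.04525; 2019.

[10] Bandyopadhyay R, Ghosh M. Asymptotic minimax estimation of sparse normal means with unknown variances. arXiv:2607.29498; 2026.

[11] Wakayama T. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493; 2026.

[12] Steutel FW, van Harn K. Infinite divisibility of probability distributions on the real line. New York: Marcel Dekker; 2004.

[13] Bondesson L. Generalized gamma convolutions and related classes of distributions and densities. New York: Springer; 1992.

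[14] Schwartz L. On Bayes procedures. Z Wahrsch Verw Gebiete. 1965;4:10–26.

[15] Kleijn BJK, van der Vaart AW. Misspecification in infinite-dimensional Bayesian statistics. Ann Statist. 2006;34(2):837–877.

[16] Karlin S. Total positivity. Vol. I. Stanford: Stanford University Press; 1968.

[17] Han Y, Niles-Weed J. Approximate independence of permutation mixtures. arXiv:2408.09341; 2024.

## Appendix. Proofs of the main results

The letters $c$ and $C$ denote positive constants that may change between lines, and "w.h.p." means with probability tending to one. To prove a bound uniformly over sets of parameters, we prove it along an arbitrary sequence drawn from those sets. All arguments also apply along subsequences of dimensions.

Write

$$\ell(\xi)=\sum_i\log m_\xi(X_i),\qquad I(\Xi)=\int_\Xi e^{\ell(\xi)}d\Pi,$$

and let $I$ be the integral over all parameters. Let $\ell_0$ be the true log density of $\mathbf X$, evaluated at the data.

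The Hermite polynomials $H_k$ satisfy $\int H_jH_k\phi=k!\,\mathbf 1\{j=k\}$, $\int H_k(x)\phi(x-\theta)dx=\theta^k$ and $\int H_{2k}\phi_V=(2k-1)!!\,W^k$. In particular,

$$H_2=x^2-1,\qquad H_4=x^4-6x^2+3,\qquad H_6=x^6-15x^4+45x^2-15.$$

### A.1 Proofs of Lemmas 2.1–2.3

**Proof of Lemma 2.1.** Put $j(y)=y/(y+\tau^2)$ and $h(y)=(1+y)j(y)$. Let $f$ be a fixed-degree polynomial or $1/(1+y)$. For large $a$, integration by parts in (2) gives

$$E\{y(1+y)f'(y)\}=E\big[f(y)\{(a-2)y-b+h(y)\}\big].$$

Let $\bar y=Ey$. Taking $f=1$ gives $(b-1)/(a-1)\le\bar y\le b/(a-2)$, so $\bar y\sim b/a$. Taking $f=1/(1+y)$ gives $(M-1)E\kappa=a-1+Ej\le a$. These prove the assertions on $EV$ and $EV^{-1}$.

Put $z=y-\bar y$ and $c_k=Ez^k$. The identity becomes

$$E\{y(1+y)f'\}=(a-2)E(zf)+\operatorname{Cov}(f,h).\tag{A1}$$

The function $h$ is increasing. Since $|j(y)-j(\bar y)|\le|z|/\bar y$, we have $|h(y)-h(\bar y)|\le(2+1/\bar y)|z|$, and $2+1/\bar y=o(a)$. Taking $f=z$ therefore gives

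$$c_2\sim\bar y(1+\bar y)/a,\qquad c_2/\bar y^2\to0.$$

For $f=z^{2k-1}$ the covariance is non-negative. Also $y(1+y)\le2\bar y(1+\bar y)(1+z^2/\bar y^2)$. Hence $c_{2k}\le C_kc_2(c_{2k-2}+c_{2k}/\bar y^2)$, and induction gives $c_{2k}=O(c_2^k)$.

Finally, $f=z^2$ gives

$$(a-4)c_3=2(1+2\bar y)c_2+O\{(2+1/\bar y)c_2^{3/2}\}\sim2(1+2\bar y)c_2.$$

The lemma follows from $\mu_k=c_k/(1+\bar y)^k$. ■

**Proof of Lemma 2.2.** With $y_0=(1-\sigma^2)/\sigma^2$, we have $y/y_0=(V-\sigma^2)/(1-\sigma^2)\to1$ in probability. So $\log y$ lies w.h.p. in the unit interval centred at $\log y_0$.

The log density of $\log y$ has derivative $b\kappa+(1-a)(1-\kappa)-j\in[-a-1,b+1]$. The unit intervals immediately to the left and right therefore have at least $e^{-b-1}$ and $e^{-a-1}$ times the mass of the central one. This forces $a,b\to\infty$. Lemma 2.1 now gives $V/EV\to1$ in probability, so $EV\to1$ and $\sigma^2\sim a/M$. ■

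**Proof of Lemma 2.3.** We use two known criteria for infinite divisibility on $(0,\infty)$. It holds for completely monotone densities (the Goldie–Steutel theorem [12]). It also holds for densities proportional to $y^{\beta-1}\prod_{l=1}^n(1+c_ly)^{-\gamma_l}$ with $\beta,c_l,\gamma_l>0$ [13, Chapter 5].

If $b>1$, the second criterion applies to (2). If $b\le1$, write (2) as

$$(1+1/y)^{1-b}(1+y)^{-a}(y+\tau^2)^{-1}.$$

Each factor is completely monotone, the first because $\log(1+1/y)$ is. So the first criterion applies.

Thus $V-\sigma^2=\sigma^2y$ has a drift $d\ge0$ and a Lévy measure $G$ on $(0,\infty)$. Its tilted cumulants are $k_l=d\,\mathbf 1\{l=1\}+\int x^le^{-x}G(dx)$. The Cauchy–Schwarz inequality completes the proof. ■

### A.2 Three auxiliary lemmas

The first lemma is a version of the testing argument of Schwartz [14], weighted in the manner of Kleijn and van der Vaart [15]. It allows for the improper prior on $\sigma^2$.

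**Lemma A.1:** *Let the $X_i$ be independent, with $1/p\le|X_1|\le p$ w.h.p. Let $\Xi$ and $w:\mathbb R\to(0,e]$ be non-random, and put $\Gamma(\xi)=\int wm_\xi$. Then w.h.p.*

$$\log I(\Xi)\le\ell_0-\sum_i\log w(X_i)+\sup_{\xi\in\Xi}\{(p-1)\log\Gamma(\xi)-\beta M\}+C\log p.\tag{A2}$$

*Here we may take $\beta=0$ for any $\pi$, and $\beta=(1-1/p)b_0$ under (3).*

**Proof:** By Fubini's theorem and (4),

$$E\Big[\mathbf 1\{1/p\le|X_1|\le p\}\,e^{-\ell_0}I(\Xi)\prod_iw(X_i)\Big]\le4e\log p\cdot E_\pi e^{\beta M}\cdot\sup_\Xi\big(\Gamma^{p-1}e^{-\beta M}\big).$$

The factor $E_\pi e^{\beta M}$ equals $1$ or $p^{a_0}$. Apply Markov's inequality. ■

Suppose that $|\psi|\le1$, $0<\delta\le1$ and $p\delta^2/\log p\to\infty$. Put $\bar\psi=p^{-1}\sum_iE\psi(X_i)$. Apply (A2) with $w=e^{\mp\delta\psi}$ and $\beta=0$. Hoeffding's lemma gives $\log\Gamma\le\mp\delta\int\psi m_\xi+\delta^2/2$, while $\sum_i\psi(X_i)=p\bar\psi+O_P(\sqrt p)$. Hence w.h.p.

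$$\log I\Big(\Big\{\xi:\Big|\int\psi m_\xi-\bar\psi\Big|\ge2\delta\Big\}\Big)\le\ell_0-p\delta^2.\tag{A3}$$

We shall use $\psi(x)=\cos(\sqrt{2j}\,x)$ for integers $j$, for which $\int\psi m_\xi=e^{-j}E_\xi e^{-jW}$.

**Lemma A.2:** *Let $\xi=(a,b,1,\sigma)$ with $a,b\ge2$. For $0<\delta\le1$, put*

$$B=[a-\delta,a]\times[b-\delta,b]\times[1,1+\delta]\times[\sigma,(1+\delta)\sigma].$$

*Then $\log I\ge\ell(\xi)-Cp\delta\log M+\log\Pi(B)$. Under (3),*

$$\log I\ge\ell(\xi)-b_0M-C\log(pM).\tag{A4}$$

**Proof:** The density of $\kappa$ is proportional to $\kappa^{a-1}(1-\kappa)^{b-1}/(1-\kappa+\tau^2\kappa)$. On $B$ the denominator lies in $[1,(1+\delta)^2]$. Lowering $a$ and $b$ increases the numerator, and it increases $\log\operatorname{Beta}(a,b)$ by at most $C\delta\log M$. Also $\phi_{cV}\ge c^{-1/2}\phi_V$ for $c\ge1$. Therefore $m_{\xi'}\ge e^{-C\delta\log M}m_\xi$ for all $\xi'\in B$, which gives the first bound.

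Under (3), the density of $(a,b)$ is at least $M^{-C}e^{-b_0M}$ when $a,b\ge1$. Taking $\delta=1/p$ gives (A4). ■

**Lemma A.3:** *Suppose that $a,b\to\infty$, $v\to1$, $\mu\to0$ and $E_\xi(V-v)^2=O(\mu)$. Put $T=\{20\log(1/\mu)\}^{1/2}$. Then $\int_{|x|>T}m_\xi=O(\mu^9)$, and uniformly for $|x|\le T$,*

$$\frac{m_\xi(x)}{\phi_v(x)}=1+\sum_{k=1}^3\frac{E_\xi(V-v)^k}{(2v)^kk!}H_{2k}\Big(\frac x{\sqrt v}\Big)+O\{\mu^2(1+x^8)\}.\tag{A5}$$

**Proof:** By Lemma 2.1, $E|V-v|^k=O(\mu^{k/2})$ for every $k$. The event $|V-v|>\mu^{1/4}$ therefore has probability $O(\mu^k)$ for every $k$. Together with the Gaussian tail bound, this gives the first assertion.

We have $EV^{-1}=O(1)$ and, eventually, $\phi_v(T)\ge\mu^{11}$. By Cauchy–Schwarz, the same event contributes $O(\mu^k)$ to each term of (A5).

On its complement, $\phi_{v'}(x)\asymp\phi_v(x)$ for $|x|\le T$ and all $v'$ between $v$ and $V$. Apply Taylor's theorem in the variance, using $\partial_v^k\phi_v(x)=(2v)^{-k}H_{2k}(x/\sqrt v)\phi_v(x)$. ■

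### A.3 Proof of Proposition 2.4

Fix $(a,b)$ with $b\le1$ and let $\tau\to0$. The integral of (2) diverges, while its integral against $\log(1+y)$ stays bounded. Hence, for each $\epsilon>0$, the set

$$\{\xi:E_\xi\log(1+\lambda^2)<\epsilon,\ 1\le\sigma^2\le e^\epsilon\}$$

has positive prior mass. On this set Jensen's inequality gives $\log m_\xi\ge\log\phi-\epsilon$. Since $\sum_i\log\phi(X_i)=\ell_0+o_P(p)$, we obtain $\log I\ge\ell_0-2\epsilon p$ w.h.p.

Apply (A3) with fixed $\delta$ and the cosine functions with $j=1,2$, for which $\bar\psi\to e^{-j}$. As $\epsilon$ is arbitrary, the posterior of $E_\xi e^{-jW}$ concentrates at $1$. This proves (1).

On $\mathcal N_p$ we have $V\to1$ in probability, uniformly in $\xi$. It follows that $\sigma^2\le1+o(1)$, and that $\kappa-\sigma^2=\kappa(1-V)\to0$ in probability. Fix $B>1$. For $1/B\le|x|\le B$, the density $\phi_V(x)$ is bounded above and $m_\xi(x)$ is bounded below. So $E_\xi(\kappa\mid x)-\sigma^2\to0$, uniformly over these $x$ and over $\mathcal N_p$.

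Since $\|\boldsymbol\theta\|^2=o(p)$,

$$\lim_{B\to\infty}\limsup_{p\to\infty}\frac1p\sum_iE\big[X_i^2;\ |X_i|\notin[1/B,B]\big]=0.$$

Together with $0\le\kappa\le1$, this proves (2). The bound on $\limsup R/p$ follows from $\|\hat{\boldsymbol\theta}\|\le\|\mathbf X\|$. ■

### A.4 Proof of Theorem 3.1(2)

Take any sequence of vectors in $\Theta(q,\mathcal E_p)$. Then $s_2\to0$, and we are in one of two cases: (i) $q<q_*$, or (ii) $ps_2^9\to0$. Fix $\epsilon>0$ and put $\Xi_p=\mathcal N_p\cap\{\sigma^2\le1-\epsilon\}$. By Proposition 2.4, it suffices to show that $\Pi(\Xi_p\mid\mathbf X)\to0$ in probability.

Let $D_p$ be the supremum distance between the empirical distribution function of the $X_i$ and its expectation. Symmetrization and Doob's inequality give $ED_p\le4p^{-1/2}$. Fix $C_0$. We claim that, for all large $p$,

$$\log I\ge\ell(\xi)-b_0M/2+p^{1/5}\quad\text{whenever }\xi\in\Xi_p\text{ and }D_p\le C_0p^{-1/2}.\tag{A6}$$

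By Lemma 2.2, $\sigma^2$ is eventually within a factor of two of $a/M$ on $\Xi_p$. Thus $\int_{\Xi_p}e^{b_0M/2}d\Pi$ is bounded, and (A6) gives the result.

It is enough to verify (A6) along a subsequence of any given sequence of such parameters and data.

*Step 1: a competing parameter.* Put

$$v=E_\xi V,\qquad\mu=\operatorname{Var}_\xi V,\qquad u=v-1,\qquad\eta=(u^2+\mu)^{1/2}.$$

Lemmas 2.1 and 2.2 give $\eta\to0$, $M\ge a\ge c/\mu$ and $E_\xi(V-v)^3=O(\mu^2)$. Consequently,

$$E_\xi W=u,\quad E_\xi W^2=\eta^2,\quad E_\xi W^3=3u\eta^2-2u^3+o(\eta^3),\quad E_\xi W^4=O(\eta^4).\tag{A7}$$

Let $C_*=1+\max_{|x|\le4}(|H_2|+|H_4|+|H_6|)$. Fix $B_*$ so that, for standard normal $Z$,

$$(1+C_*)P(|\theta+Z|<4)\le1/2\quad\text{whenever }|\theta|>B_*.$$

Put $\tilde\theta_i=\theta_i\mathbf 1\{|\theta_i|\le B_*\}$ and $\tilde s_k=p^{-1}\sum_i\tilde\theta_i^k$. Let $d_1,d_2\in\{-1,1\}$ be the signs of $\tilde s_2-u$ and $\tilde s_4-3\eta^2$, with either choice at zero. We may assume that they do not depend on $p$.

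Choose $\omega\to\infty$ with $\omega\le\log(1/\mu)$ and, in case (ii), $\omega ps_2^9\to0$. Set $\Delta=\omega\mu^2$. By (5), there is a parameter $\xi'=(a',b',1,\sigma')$ with

$$a'=\frac1{24\omega\mu},\qquad E_{\xi'}V=v+2d_1\Delta,\qquad\operatorname{Var}_{\xi'}V=\mu+8d_2\Delta.$$

It satisfies $b'\sim a'/(24\omega)\to\infty$, $\sigma'\to1$ and $M'=o(1/\mu)$. Lemma 2.1 gives $E_{\xi'}(V-v)^3\sim48\Delta$.

Apply (A5) to both parameters with the same $v$ and $\mu$. Uniformly for $|x|\le T$,

$$\frac1\Delta\log\frac{m_{\xi'}(x)}{m_\xi(x)}=Q(x)+o(1+x^8),\qquad Q=d_1H_2+d_2H_4+H_6.\tag{A8}$$

*Step 2: large observations favour $\xi'$.* Let $g$ and $g_1$ be the densities of $V$ under $\xi$ and $\xi'$. For large $p$ we have $\sigma'>\sigma$ and $a'<a$. The ratio $g_1/g$ vanishes on $(\sigma^2,\sigma'^2]$, is continuous, and tends to infinity as $V\to\infty$. For $V>\sigma'^2$ its logarithmic derivative is

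$$\frac{b'-1}{V-\sigma'^2}-\frac{b-1}{V-\sigma^2}+\frac{M-M'-1}V+\frac1{V-\sigma^2+\sigma^2\tau^2}.$$

This has at most three zeros. For any $\gamma>0$, the number of sign changes of $g_1-\gamma g$ is therefore at most four. It is also odd, so it is at most three.

The kernel $e^{-x^2/(2V)}$ is totally positive for $x\ge0$, so integration against it cannot increase the number of sign changes [16]. Hence

$$m_{\xi'}-\gamma m_\xi\ \text{ has at most three sign changes on }[0,\infty).\tag{A9}$$

For every choice of $d_1,d_2$,

$$Q(0)\le-11,\qquad Q(1)\ge14,\qquad Q(3)\le-58,\qquad Q(4)\ge783.$$

By (A8), for $\gamma=e^\Delta$ all three sign changes occur in $(0,4)$. Therefore $m_{\xi'}\ge e^\Delta m_\xi$ for all $|x|\ge4$.

Define $\psi=\Delta^{-1}\log(m_{\xi'}/m_\xi)$ on $|x|\le T$, and $\psi=1$ elsewhere. For large $p$, we have $\psi\le\Delta^{-1}\log(m_{\xi'}/m_\xi)$ and $-C_*\le\psi\le C(1+x^8)$ everywhere, and $\psi\ge1$ on $|x|\ge4$. Put

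$$\Psi(\theta)=E\psi(\theta+Z),\qquad S=\frac1p\sum_i\Psi(\theta_i).$$

By (A9) and analyticity, each level set $\{\psi>c\}$ is a union of at most six intervals, up to finitely many points. Also $\sup|\psi|\le CT^8$. Integrating over the levels gives $|p^{-1}\sum_i\psi(X_i)-S|\le CT^8D_p$. Thus

$$\ell(\xi')-\ell(\xi)\ge p\Delta S-C\sqrt p\,\Delta T^8.\tag{A10}$$

*Step 3: the expected gain.* Expand $\psi=\sum_{k\ge0}\psi_kH_{2k}$ in $L^2(\phi)$. By (A8), $\psi\to Q$ in this space. Hence $(\psi_0,\psi_1,\psi_2,\psi_3)\to(0,d_1,d_2,1)$ and $\sum_{k\ge4}(2k)!\,\psi_k^2\to0$. By Cauchy–Schwarz, uniformly for $|\theta|\le B_*$,

$$\Psi(\theta)=\psi_0+\psi_1\theta^2+\psi_2\theta^4+\psi_3\theta^6+o(1)\theta^6.\tag{A11}$$

For $|\theta|>B_*$ we have $\Psi(\theta)\ge1/2\ge\Psi(0)$. So $S\ge p^{-1}\sum_i\Psi(\tilde\theta_i)$.

We next determine $\psi_0$. Uniformly in $V>0$,

$$\int\psi\phi_V=\psi_0+\psi_1W+3\psi_2W^2+15\psi_3W^3+O(W^4).\tag{A12}$$

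This follows from $|\psi|\le C(1+x^8)$, by Taylor's theorem when $|W|\le1/2$ and directly otherwise.

On $|x|\le T$ we have $\Delta\psi=m_{\xi'}/m_\xi-1+O\{\Delta^2(1+x^{16})\}$. Both densities have mass $O(\mu^9)$ outside this interval. Hence $\int\psi m_\xi=O(\Delta)=o(\eta^3)$.

Average (A12) using (A7), and subtract it from the average of (A11) over the $\tilde\theta_i$. By the choice of $d_1$ and $d_2$,

$$S\ge\tfrac12|\tilde s_2-u|+\tfrac12|\tilde s_4-3\eta^2|+\tilde s_6-45u\eta^2+30u^3-o(\eta^3+\tilde s_6).\tag{A13}$$

Pass to a subsequence along which $u/\eta\to z\in[-1,1]$ and $\tilde s_{2k}/\eta^k\to y_k\in[0,\infty]$ for $k=1,2,3$. By (A13), $S/\eta^3\to\infty$ unless

$$y_1=z,\qquad y_2=3,\qquad y_3<\infty.$$

Suppose that these three relations hold. Cauchy–Schwarz gives $y_2^2\le y_1y_3$ and $y_1^2\le qy_2$. So $z>0$, $y_3\ge9/z$ and $\zeta:=z^2/3\le q$. Therefore

$$\liminf\frac S{\eta^3}\ge\frac9z-45z+30z^3=\frac9z(1-15\zeta+30\zeta^2).$$

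In case (i), the right side is positive. In case (ii), $y_1>0$ gives $\eta=O(s_2)$, so

$$S\ge-C\eta^3,\qquad p\Delta\eta^3\le\omega p\eta^9/\mu=o(1/\mu).$$

*Step 4: conclusion.* Recall that $M\ge c/\mu$ and $M'=o(1/\mu)$. Apply (A4) at $\xi'$, then (A10) and Step 3. In every case,

$$\log I-\ell(\xi)+b_0M/2\ge c\,(p\Delta\eta^3+\mu^{-1})-C\sqrt p\,\Delta T^8-C\log p.$$

Now

$$p\Delta\eta^3+\mu^{-1}\ge p\mu^{7/2}+\mu^{-1}\ge\max\{p^{2/9},\ \sqrt p\,\mu^{5/4}\},$$

while $\Delta T^8=o(\mu^{5/4})$. Both negative terms are negligible, and (A6) follows. ■

### A.5 Proofs of Theorem 3.2 and Theorem 3.1(1)

Under the hypotheses of Theorem 3.2, $r_p^2\asymp pA^{18}$. If $r=0$, then $ps_2^9\to0$ and Theorem 3.1(2) applies. Assume that $r>0$, so that $A\ge cp^{-1/18}$. By Proposition 2.4, it suffices to locate the posterior of $\sigma^2$.

*Step 1: reduction to a random sample.* Han and Niles-Weed [17, Corollary 1.3] prove the following. If $\max_i|\theta_i|\le A$ and $A$ is sufficiently small, then the $\chi^2$ divergence of a uniformly permuted $N(\boldsymbol\theta,\mathbf I_p)$ vector from $p$ independent draws from $p^{-1}\sum_iN(\theta_i,1)$ is $O(A^4)$.

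The posterior of $\xi$ depends only on the unordered values $|X_i|$. Dividing the data by $\varsigma=(1+s_2)^{1/2}\to1$ merely rescales $\sigma$. We may therefore assume that the $X_i$ are independent with the density $f_0$ of $(\vartheta+Z)/\varsigma$. Here $\vartheta$ is a random entry of $\boldsymbol\theta$ with a random sign.

Put

$$\nu=\frac{K_4}{3\varsigma^4}\asymp A^4,\qquad t=\frac{|K_6|}{720\varsigma^6}\asymp A^6,\qquad L=30pt\nu^2\asymp pA^{14}.$$

Then $L\nu/b_0\sim r_p^2$. Each of $pA^{16}$, $\sqrt p\,A^8$ and $\log p$ is $o(L)$.

We have $f_0(x)/\phi(x)=\varsigma e^{-s_2x^2/2}E\exp(\varsigma\vartheta x-\vartheta^2/2)$. Taylor expansion in the scale of $\vartheta$ writes this as a polynomial in $x$ plus $O(A^8e^{C|x|})$. The polynomial is identified by the characteristic function, since $f_0$ has variance $1$, fourth cumulant $3\nu$ and sixth cumulant $-720t$. This gives

$$f_0/\phi=1+\nu H_4/8-tH_6+O(A^8e^{C|x|}).\tag{A14}$$

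From now on let

$$w=e^{-tH_6},\qquad\Gamma(\xi)=\int wm_\xi,\qquad\Lambda=\ell_0+t\sum_iH_6(X_i)+360pt^2-2L.$$

Because $H_6$ is bounded below, $w\le e$ for large $p$, and

$$w=1-tH_6+t^2H_6^2/2+O(t^3|H_6|^3).\tag{A15}$$

Call a sequence of parameters *regular* if

$$a,b\to\infty,\qquad a/b=O(1),\qquad E_\xi W=O(A^6),\qquad E_\xi W^2\sim\nu.$$

For such a sequence, Lemma 2.1 gives $E_\xi W^3\sim(4+2a/b)\nu^2$, $\int H_6^2m_\xi=720+O(\nu)$ and $\int|H_6|^3m_\xi=O(1)$. Since $\int H_6m_\xi=15E_\xi W^3$, we obtain

$$\Gamma(\xi)-1=360t^2-30t\nu^2\{2+a/b+o(1)\},\qquad b_0M\sim\frac{L}{r_p^2}\cdot\frac ba.\tag{A16}$$

*Step 2: a lower bound for $I$.* Fix $\rho\in(0,\infty)$. By (5), there is a regular sequence $\xi_\rho=(a,\rho a,1,\sigma)$ with $EV=1$ and $\operatorname{Var}V=\nu$. Let $D=\log(wm_{\xi_\rho}/f_0)$.

Apply Lemma A.3 with $v=1$ and $\mu=\nu$. With (A14) and (A15), it gives $D=O(A^8e^{C|x|})$ on $|x|\le T$. On $|x|>T$, both densities lie between $ce^{-Cx^2}$ and $1$, so $|D|\le C(1+x^6)$. The integrals of $m_{\xi_\rho}$ and $(1+x^{12})f_0$ over that region are $O(\nu^9)$.

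Using $D=e^D-1+O(D^2)$ on $|x|\le T$, we get

$$\int D^2f_0=O(A^{16}),\qquad\int Df_0=\Gamma(\xi_\rho)-1+O(A^{16}).$$

Chebyshev's inequality and (A16) now give

$$\ell(\xi_\rho)=\Lambda-L\{1/\rho+o_P(1)\}.\tag{A17}$$

By (A4),

$$\log I\ge\Lambda-L\{J(\rho)+o_P(1)\},\qquad J(\rho)=\frac1\rho+\frac\rho{r^2}.\tag{A18}$$

The infimum of $J$ is $2/r$, and it is approached only as $\rho\to r$. This includes the case $r=\infty$.

*Step 3: localization.* We have $\sum_iH_6(X_i)=-720pt+O_P(\sqrt p)$. So (A18) implies $\log I\ge\ell_0-CpA^{12}$ w.h.p. By (A14),

$$\int\cos(\sqrt{2j}\,x)f_0(x)dx=e^{-j}\{1+j^2\nu/2+O(A^6)\}.$$

Apply (A3) with $\delta$ a large multiple of $A^6$. For a sufficiently large $C_1$, the posterior concentrates on

$$\mathcal M=\{\xi:\ |E_\xi e^{-jW}-1-j^2\nu/2|\le C_1A^6,\ j=1,2,3,4\}.$$

Let $F$ be any fixed bounded measurable function on $[-1,\infty)$ that is smooth near zero. Uniformly on $\mathcal M$,

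$$E_\xi F(W)=F(0)+\nu F''(0)/2+O(A^6).\tag{A19}$$

Indeed, by linearity (A19) holds for polynomials of degree at most four in $U=1-e^{-W}$. In particular, $E_\xi U^4=O(A^6)$. A general $F$ differs from a cubic polynomial in $U$ by at most $CU^4$, which proves (A19). It also follows that $V\to1$ in probability on $\mathcal M$.

*Step 4: variances bounded away from one.* Fix a small $\epsilon>0$, and take any sequence in $\mathcal M$ with $\sigma^2\le1-\epsilon$. By Lemma 2.2, $a,b\to\infty$, $E_\xi V\to1$ and $\sigma^2\sim1/(1+b/a)$. In particular, $a/b=O(1)$.

Let $\mu=\operatorname{Var}_\xi V\to0$. By Lemma 2.1, $E_\xi[W^2;|W|>1/2]=O(\mu^2)$. Applying (A19) to $W^k\mathbf 1\{|W|\le1/2\}$ for $k=1,2$ gives

$$E_\xi W=O(A^6+\mu^2),\qquad\mu\le E_\xi W^2=\nu+O(A^6+\mu^2).$$

Hence $\mu=O(\nu)$, and the sequence is regular.

Let $\Xi_1$ be the part of $\mathcal M$ on which $\sigma^2\le1-\epsilon$ and $|\sigma^2-1/(1+r)|\ge\epsilon$. On $\Xi_1$, the ratio $b/a$ stays outside a fixed neighbourhood of $r$ in $(0,\infty]$. Use (A2) with $\beta=(1-1/p)b_0$, the inequality $\log\Gamma\le\Gamma-1$, and (A16). For some $c>0$, w.h.p.

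$$\log I(\Xi_1)\le\Lambda-L(2/r+c).\tag{A20}$$

*Step 5: the remaining variances.* Let $\Xi_2=\mathcal M\cap\{\sigma^2>1-\epsilon\}$. On this set $V$ need not have finite moments, so we work with the tilted law.

Since $H_6\ge1$ for $|x|\ge4$ and $H_6$ is bounded below, there is a fixed $V_0>1$ such that, for small $t$ and all $V>V_0$,

$$\int w\phi_V\le1-t/2\quad\text{and}\quad15W^3e^{-W}\le1/2.$$

For $V\le V_0$, use (A15) and the inequality $W^3\ge W^3e^{-W}$, which holds for both signs of $W$. Together these give, for all $V>0$,

$$\int w\phi_V\le1+360t^2-15tW^3e^{-W}+t^2F(W)+Ct^3,$$

where $F(W)=(\tfrac12\int H_6^2\phi_V-360)\mathbf 1\{V\le V_0\}$. As $F(0)=0$, (A19) yields

$$\Gamma(\xi)-1\le360t^2-15t\,E_\xi(W^3e^{-W})+O(A^{16}).\tag{A21}$$

Again by (A19), $E_\xi e^{-W}\to1$. Under the law tilted by $e^{-W}$, the variable $W$ has mean $-\nu(1+o(1))$ and variance $\nu(1+o(1))$.

The tilted mean of $V-\sigma^2$ is thus at most $\epsilon+o(1)$. By Lemma 2.3, the tilted third cumulant is at least $\nu^2\{1/\epsilon+o(1)\}$. Passing from cumulants to moments,

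$$E_\xi(W^3e^{-W})\ge\nu^2\{1/\epsilon-3+o(1)\}.$$

Insert this in (A21) and apply (A2) with $\beta=0$. Then w.h.p.

$$\log I(\Xi_2)\le\Lambda-L\{(1/\epsilon-7)/2+o(1)\}.\tag{A22}$$

Take $\epsilon$ so small that $(1/\epsilon-7)/2>2/r$, and then take $\rho$ with $J(\rho)$ sufficiently close to $2/r$. Comparing (A20) and (A22) with (A18) shows that $\Pi(\Xi_1\cup\Xi_2\mid\mathbf X)\to0$ in probability. This proves Theorem 3.2. ■

For Theorem 3.1(1), choose $q'$ with $q_*<q'<\min(q,1/3)$, and put $A=(\mathcal E_p/p)^{1/2}$. Then $\boldsymbol\theta^{q',A}\in\Theta(q,\mathcal E_p)$. By (6), this vector satisfies the hypotheses of Theorem 3.2, with $r_p^2\asymp\mathcal E_p^9/p^8\to\infty$. The posterior of $\sigma^2$ therefore concentrates at zero. Proposition 2.4 gives $E\|\hat{\boldsymbol\theta}-\mathbf X\|^2=o(p)$, the limiting risk, and the matching upper bound on the supremum. ■

### A.6 Proof of Theorem 3.3

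Suppose that (1) fails. Then there are $c>0$ and $A_n\downarrow0$ such that, for each $n$, the inequality $|R(\boldsymbol\theta^{q,A_n})/p-1|>c$ holds for infinitely many $p$.

Consider the boxes $B$ of Lemma A.2 with $\delta=A_n^{15}$ and $2\le a,b\le A_n^{-5}$. Their prior masses do not depend on $\sigma$. They have a positive lower bound $\gamma_n$, because the $(a,b)$-projection of each box contains an open cell of a fixed finite grid.

Choose increasing dimensions $p_n$ at which the inequality holds and for which $p_n\ge\max(nA_n^{-18},1/\gamma_n)$. Follow Section A.5 along this sequence. For each fixed $\rho$, Lemma A.2 gives

$$\log I\ge\ell(\xi_\rho)-Cp_nA_n^{15}\log(1/A_n)-\log p_n=\ell(\xi_\rho)-o(L).$$

Formula (A17) does not involve $\pi$. So (A18) holds with $J(\rho)=1/\rho$, and Steps 3–5 apply with $\beta=0$ and $r=\infty$. The posterior of $\sigma^2$ concentrates at zero, and Proposition 2.4 gives $R/p_n\to1$. This contradiction proves (1).

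For (2), Lemma 2.2 shows that $\mathcal N_p\cap\{\sigma^2\le1-\epsilon\}$ is empty for all large $p$. Also $\sigma^2\le1+o(1)$ on $\mathcal N_p$. The posterior of $\sigma^2$ therefore concentrates at one, and Proposition 2.4 gives $R=o(p)$. ■
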